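# On the Sample Complexity of Best Interval Approximation and Other Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) assigns intervals to the vertices of a signed graph so that positive edges join overlapping intervals and negative edges join disjoint ones. We determine, up to logarithmic factors, how many vertices must be inspected to estimate its optimum. We show that, with high probability, *every* solution on $s$ random vertices extends to the whole $n$-vertex graph. The extension increases the density of violated edges, normalised by $n^2$, by at most a factor $1+\eta$ and an additive $\tilde O(1/(\eta s))$. The same bound holds when intervals are replaced by any fixed semialgebraic model, such as boxes, balls or dot products. First, it follows that a sample estimates an optimal density $p$ to within $\tilde O(\sqrt{p/s}+1/s)$, and we prove a matching lower bound for intervals. Second, every fixed semialgebraic graph property is testable with $\tilde O(1/\varepsilon)$ vertices. The previous bounds were $\tilde O(1/\varepsilon^3)$ for interval graphs and a model-dependent power of $1/\varepsilon$ in general. Finally, we obtain a randomised algorithm for BIA on arbitrary signed graphs that violates at most $1+\eta$ times the optimal number of edges plus $\varepsilon n^2$, in time $2^{\tilde O(1/(\eta\varepsilon))}+n^{O(1)}$.

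**Keywords:** Best Interval Approximation · Signed graphs · Sample complexity · Property testing · Semialgebraic graphs · Correlation clustering

## 1 Introduction

Signed graphs record which members of a social network agree and which are in conflict. A common way to explain such data is to give each individual a hidden position and to predict signs from positions. In Correlation Clustering [4], a position is a cluster. Blohm, Chen, Gionis and Neumann [9,10] proposed intervals of opinions instead. Opinions on several issues lead to boxes, balls or vectors. All of these are cases of one problem.

*Problem 1 (Fitting a model).* A *model* is a nonempty set $X$ with a symmetric relation $\sim$. Given a signed graph $G=(V,E^+\cup E^-)$, find an assignment $\mathcal I:V\to X$ that minimises the number of violated edges. An edge $\{u,v\}$ is *violated* if it is positive and $\mathcal I(u)\not\sim\mathcal I(v)$, or negative and $\mathcal I(u)\sim\mathcal I(v)$.

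BIA is the case where $X$ is the set of closed intervals and $\sim$ is overlap. Its approximation scheme for complete graphs [10] rounds the solution to a bounded number of intervals and then fits these to a random sample. This raises a basic question: *how much does a small group of individuals reveal about the opinion structure of the whole network?*

The danger is overfitting. Every sampled vertex brings its own free position, so the number of parameters grows with the sample. Moreover, the networks studied in [10] are fitted well, often with only a few percent of their edges violated. A useful guarantee should therefore improve as the fit improves.

We answer the question up to logarithmic factors. Our upper bounds hold on all signed graphs and for every fixed model defined by polynomial inequalities. Errors are normalised by $n^2$. In particular, we provide the following results.

- With high probability, every solution on a sample of size $s$ extends greedily to the whole graph. The loss is a factor $1+\eta$ and an additive $\tilde O(1/(\eta s))$.
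- A sample estimates the optimal error $p$ to within $\tilde O(\sqrt{p/s}+1/s)$. For intervals, this is optimal up to logarithmic factors.
- If a graph needs $\varepsilon n^2$ edge changes to become representable, then $\tilde O(1/\varepsilon)$ random vertices are likely to be non-representable already. The exponent does not depend on the model.
- The disagreement version of BIA can be approximated within a factor $1+\eta$ and an additive $\varepsilon n^2$ in randomised time $2^{\tilde O(1/(\eta\varepsilon))}+n^{O(1)}$.

We present the extension theorem in Section 3 and its consequences in Section 4. Complete proofs are in the appendices.

## 2 Background

In this section, we fix our notation, define the models we treat, and review earlier work.

### 2.1 Preliminaries

Signed graphs need not be complete, and $n=|V|$. Logarithms are natural unless a base is given. The notation $\tilde O$ hides a fixed power of the logarithm of the sample size, and constants that depend on the model.

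A *placed vertex* is a pair $z=(v,x)\in V\times X$. We let $\ell((u,x),(v,y))=1$ if $\{u,v\}$ is an edge that is violated by the positions $x,y$, and $0$ otherwise. Thus $\ell$ is symmetric and vanishes when $u=v$. Define

$$\mathsf{err}(G,\mathcal I)=\frac1{n^2}\sum_{u,v\in V}\ell\big((u,\mathcal I(u)),(v,\mathcal I(v))\big),\qquad \mathsf{err}(G)=\min_{\mathcal I}\mathsf{err}(G,\mathcal I).$$

If $\mathsf{dis}(G)$ is the least possible number of violated edges, then $\mathsf{err}(G)=2\,\mathsf{dis}(G)/n^2$.

A *sample* $S=(v_1,\dots,v_s)$ consists of independent uniform vertices. For $\sigma=(x_1,\dots,x_s)\in X^s$, put

$$\mathsf{err}(S,\sigma)=\frac1{s^2}\sum_{i,j=1}^s\ell\big((v_i,x_i),(v_j,x_j)\big),\qquad \mathsf{err}(S)=\min_\sigma \mathsf{err}(S,\sigma).$$

For $h:V\to\mathbb R$, we write $\mathbb E_V h=\frac1n\sum_v h(v)$.

### 2.2 Models of Bounded Complexity

For $y=(y_1,\dots,y_t)\in X^t$, the *trace set*

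$$\mathrm{Tr}(y)=\big\{(\mathbb 1(x\sim y_1),\dots,\mathbb 1(x\sim y_t)):x\in X\big\}$$

lists the ways in which a further position can relate to $y$.

**Definition 1.** A model has *complexity at most* $D\ge1$ if, for every $t\ge1$:

1. every $y\in X^t$ satisfies $|\mathrm{Tr}(y)|\le(t+1)^D$;
2. at most $(t+1)^{Dt}$ different sets occur as $\mathrm{Tr}(y)$ with $y\in X^t$.

A model is *semialgebraic* if $X\subseteq\mathbb R^k$ and both $X$ and $\sim$ are defined by finite Boolean combinations of polynomial inequalities. Examples are the intersection of boxes, balls or segments, and thresholds on distances or dot products, all in fixed dimension.

**Proposition 1.** *The interval model has complexity at most $6$. Equality and inequality on any nonempty set have complexity at most $1$. Every semialgebraic model has finite complexity.*

The second case covers Correlation Clustering, with or without a bound on the number of clusters, and $k$-colouring for every $k$. We prove the proposition in Appendix A.

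### 2.3 Related Work

For BIA on complete graphs, [10] gives a $(1-\varepsilon)$-approximation of the agreement in time $2^{\tilde O(\varepsilon^{-7})}\cdot n$. On general graphs, the disagreement version has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [9].

Estimating dense optimisation problems from samples goes back to Goldreich, Goldwasser and Ron [14]. Over a fixed finite alphabet, $\tilde O(\varepsilon^{-4})$ vertices suffice for additive error $\varepsilon$ [1,20]. Bender and Krauthgamer [6] recently obtained the optimal sample complexity for Max-Cut, and we claim no improvement in that case. Our setting has infinitely many labels, and our bounds also improve as the optimal error decreases.

In property testing, $\tilde O(1/\varepsilon)$ vertices suffice for bipartiteness [2] and for $k$-colourability with fixed $k$ [21]. Blais and Seth [8] proved the bound $\tilde O(k/\varepsilon)$. Gishboliner and Shapira [13] showed that every semialgebraic property is testable with $\mathrm{poly}(1/\varepsilon)$ vertices, with an exponent that depends on the property. For interval graphs, a recent tester uses $\tilde O(\varepsilon^{-3})$ vertices [16].

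Our algorithm follows the idea of Mathieu and Schudy [18] of replacing a reference solution step by step with greedy choices. Its analysis combines chaining [12], approximation by subsampling in the manner of Maurey [19], and the counting argument of sample compression [17]. The new step is to compress the *entire greedy run* at every scale. This prevents the sampling errors of its $s$ rounds from adding up.

## 3 Extending a Sample Solution

### 3.1 Greedy Replacement

We maintain a distribution $\mu$ over placed vertices, which starts as the solution on the sample. In round $j$, we remove the $j$-th sampled vertex and put a copy of the whole population in its place. Each vertex of this copy takes its best position against what remains. After $s$ rounds, only copies of the population are left. We write $\mathbf 1_z$ for the unit mass at $z$.

> **Algorithm 1: Greedy Replacement**
>
> **Input:** signed graph $G$, sample $S$, positions $\sigma=(x_1,\dots,x_s)$
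> **Output:** assignment $\mathcal I:V\to X$
>
> 1. Set $\mu\leftarrow\frac1s\sum_i\mathbf 1_{(v_i,x_i)}$.
> 2. For $j=1,\dots,s$:
>    - set $\mu\leftarrow\mu-\frac1s\mathbf 1_{(v_j,x_j)}$;
>    - for every $v\in V$, choose $x_{v,j}\in X$ minimising $\sum_z\mu(z)\,\ell((v,x_{v,j}),z)$;
>    - set $\mu\leftarrow\mu+\frac1{sn}\sum_v\mathbf 1_{(v,x_{v,j})}$.
> 3. For each $v\in V$ in turn, let $\mathcal I(v)$ be the position among $x_{v,1},\dots,x_{v,s}$ with the least loss against the current $\mu$. Move all the mass of $v$ to $(v,\mathcal I(v))$.
> 4. Return $\mathcal I$.

All minima exist, because each loss takes finitely many values.

### 3.2 The Extension Theorem

**Theorem 1 (Extension).** *There is an absolute constant $C$ with the following property. Consider a model of complexity at most $D$ and any signed graph $G$. Let $s\ge3$, $\eta\in(0,1]$ and $\delta\in(0,1)$, and put*

$$R=C\,D^2\log^4(s)\log(s/\delta).$$

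*With probability at least $1-\delta$ over the sample $S$, for every $\sigma\in X^s$, Algorithm 1 returns an assignment $\mathcal I$ with*

$$\mathsf{err}(G,\mathcal I)\le(1+\eta)\,\mathsf{err}(S,\sigma)+\frac{R}{\eta s}.$$

*Proof (sketch).* Let $\varphi_j(v)$ be the loss of the best position for $v$ in round $j$. That round increases the error by at most $\frac2s(\mathbb E_V\varphi_j-\varphi_j(v_j))+s^{-2}$. If $\varphi_j$ were independent of $v_j$, the differences would have mean zero. However, $\varphi_j$ depends on $\sigma$, which may depend on the whole sample.

To control this dependence, we approximate all the $\varphi_j$ at once using $t$ random probes of the run. The mean squared error is $\tilde O(\varphi_j/t)$. Given the probes, the approximation is described by one trace set, and hence by $\tilde O(t)$ bits. The two factors cancel, so each scale $t=1,2,4,\dots$ costs only $\tilde O(1/(\eta s))$. The full proof is in Appendix B.

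The theorem holds for all $\sigma$ simultaneously. It therefore also applies to solutions found by heuristics.

## 4 Consequences

### 4.1 Estimating the Optimum

**Theorem 2 (Estimation).** *Under the assumptions of Theorem 1, with probability at least $1-2\delta$,*

$$|\mathsf{err}(S)-\mathsf{err}(G)|\le2\sqrt{\frac{R\cdot\mathsf{err}(G)}{s}}+\frac{2R}{s}.$$

Thus $\tilde O(\varepsilon^{-2})$ vertices always suffice for additive error $\varepsilon$. Only $\tilde O(1/(\eta^2p))$ are needed to estimate an optimum $p>0$ within a factor $1\pm\eta$. For intervals, both terms of the bound are necessary, even for adaptive algorithms.

**Proposition 2 (Lower bound).** *Consider the interval model. For every $s\ge1$ and every rational $\alpha\in[0,1/8]$, there are complete signed graphs $G,G'$ of equal order with $\mathsf{err}(G)=\frac23\alpha(1-\alpha)$ and*

$$\mathsf{err}(G')-\mathsf{err}(G)\ge\frac1{600}\left(\sqrt{\frac{\mathsf{err}(G)}s}+\frac1s\right),$$

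*such that the following holds. No algorithm that reads only the signs among $s$ adaptively chosen vertices identifies a randomly relabelled copy of $G$ or $G'$ with probability at least $2/3$ in both cases.*

Both statements are proved in Appendix C.

### 4.2 Testing Representability

An unsigned graph is *representable* in a model if its vertices can be given positions such that distinct vertices are adjacent exactly when their positions are related.

**Corollary 1 (Testing).** *Consider a model of complexity at most $D$, and let $\varepsilon\in(0,1)$. Suppose that an $n$-vertex graph needs at least $\varepsilon n^2$ edge insertions and deletions to become representable. Then*

$$s=O\big(D^2\varepsilon^{-1}\log^5(2D/\varepsilon)\big)$$

*random vertices induce a non-representable graph with probability at least $2/3$.*

*Proof.* Make the edges positive and the non-edges negative. The resulting signed graph has $\mathsf{err}(G)\ge2\varepsilon$. Apply Theorem 1 with $\eta=1$ and $\delta=1/3$, choosing $s$ as stated so that $R/s<2\varepsilon$. With probability at least $2/3$, we get $2\varepsilon\le2\,\mathsf{err}(S)+R/s$, and hence $\mathsf{err}(S)>0$. A representation of the induced subgraph would give $\mathsf{err}(S)=0$. □

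Representability is inherited by induced subgraphs, so this is a tester with one-sided error. It applies to every fixed semialgebraic property. It also tests $k$-colourability with $\tilde O(1/\varepsilon)$ vertices *independently of $k$*, by applying it to the inequality model with only the graph's edges present as positive edges; the proof is unchanged.

For interval graphs, the sample size is optimal up to logarithmic factors, by Proposition 2 with $\alpha=0$. Since interval graphs are recognised in linear time [11], the tester runs in time $\tilde O(\varepsilon^{-2})$.

### 4.3 Minimising Disagreements

**Corollary 2 (Approximation).** *For $\eta,\varepsilon\in(0,1)$, there is a randomised algorithm that, given any signed graph $G$, runs in time $2^{\tilde O(1/(\eta\varepsilon))}+n^{O(1)}$. With probability at least $2/3$, it returns an interval assignment that violates at most $(1+\eta)\,\mathsf{dis}(G)+\varepsilon n^2$ edges.*

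*Proof (sketch).* Solve a sample of size $\tilde O(1/(\eta\varepsilon))$ exactly by dynamic programming, and then run Algorithm 1. The full proof is in Appendix C.

Given a lower bound $1\le K\le\mathsf{dis}(G)$, the choice $\varepsilon=\eta K/n^2$ yields a $(1+2\eta)$-approximation of the disagreement in time $2^{\tilde O(n^2/(\eta^2K))}+n^{O(1)}$. On complete graphs, the choice $\eta=\varepsilon$ lowers the exponent of the agreement scheme in [10] from $\tilde O(\varepsilon^{-7})$ to $\tilde O(\varepsilon^{-2})$. Our dependence on $n$ is polynomial, whereas theirs is linear.

## 5 Conclusion

We determined the sample complexity of Best Interval Approximation up to logarithmic factors, from exact representability to constant error. The upper bound holds for every fixed semialgebraic model, and the dimension affects only its constant. We have not tried to optimise the logarithmic factors. Our guarantees also contain an additive term measured against $n^2$, so they do not settle polynomial-time approximability on sparse graphs. A natural next question is whether non-uniform sampling can give a similar guarantee in terms of the number of edges for useful classes of sparse networks.

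## A Omitted proofs from Section 2

*Proof (of Proposition 1).* **Intervals.** The endpoints of $t$ intervals split the line into at most $4t+1$ points and open pieces. The trace of a new interval depends only on the pieces that contain its endpoints. Hence there are at most $(4t+1)^2\le(t+1)^6$ traces. The trace set depends only on the order, with ties, of the $2t$ endpoints. There are at most $(2t)^{2t}\le(t+1)^{4t}$ such orders.

**Equality and inequality.** There are at most $t+1$ traces. For fixed $X$, the trace set depends only on which of $y_1,\dots,y_t$ coincide. There are at most $t^t$ such patterns.

**Semialgebraic models.** We use two standard facts [5, Chapters 5, 7 and 11].

- **(a)** For $m$ real polynomials of degree at most $d$ in $p$ variables, the realisations of all their sign vectors have at most $(O(md))^p$ connected components in total.
- **(b)** For $m$ polynomials of degree at most $d$ in $p+1$ variables, there are $(2md)^{O(1)}$ polynomials of degree $O(d^2)$ in the first $p$ variables with the following property. Suppose they have constant signs on a connected semialgebraic set $K\subseteq\mathbb R^p$. Then $K\times\mathbb R$ splits into finitely many connected semialgebraic sets, each projecting onto $K$, on which the original polynomials have constant signs.

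The implied constants in both facts are absolute.

The conditions $x\in X$ and $x\sim y_i$ for $i\le t$ involve $O(t)$ polynomials of bounded degree in $(y,x)\in\mathbb R^{kt}\times\mathbb R^k$. For fixed $y$, fact (a) bounds the number of traces by $(O(t))^k$.

Now apply (b) $k$ times to eliminate $x$. This leaves $(t+1)^{O(1)}$ polynomials of bounded degree in $y$. Over each connected set on which they have constant signs, the set of sign vectors realised by $x\in\mathbb R^k$ is constant. Hence so is $\mathrm{Tr}(y)$. By (a), at most $(t+1)^{O(t)}$ trace sets occur, with constants that depend only on the model. □

## B Omitted proofs from Section 3

We first describe all possible runs of the algorithm in a way that does not refer to its choices. A *history* consists of arbitrary positions $x_i\in X$ and $x_{v,i}\in X$, for $i\in[s]$ and $v\in V$. A sample and a history define

$$\rho_i=\frac1n\sum_{v}\mathbf 1_{(v,x_{v,i})},\qquad \mu_j^-=\frac1s\sum_{i<j}\rho_i+\frac1s\sum_{i>j}\mathbf 1_{(v_i,x_i)},$$

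$$f_j(v,x)=\sum_z\mu_j^-(z)\,\ell((v,x),z),\qquad \varphi_j(v)=\min_{x\in X}f_j(v,x)\in[0,1].$$

For $k\in[s]$, put

$$a_k=\frac1s\sum_{j\le k}\varphi_j(v_j),\qquad b_k=\frac1s\sum_{j\le k}\mathbb E_V\varphi_j.$$

The main step is to show that $a_k$ cannot be much smaller than $b_k$.

**Lemma 1 (Uniform deviation).** *Let $\gamma,\delta\in(0,1)$ and $s\ge3$. With probability at least $1-\delta$ over $S$, every history and every $k\in[s]$ satisfy*

$$b_k-a_k\le2\gamma b_k+\xi,\qquad\text{where}\quad \xi=O\!\left(\frac{D^2\log^3(s)\log(s/\delta)}{\gamma s}\right).$$

*The implied constant is absolute.*

Its proof uses three further lemmas. Throughout, let $M=\lceil\log_2s\rceil$ and $\Lambda=D\log s\ge1$. The constants $C_1,C_2,C_3$ are absolute.

### B.1 Approximating a History

Draw *probes* $P=((i_r,u_r))_{r\le2^M}$ independently and uniformly from $[s]\times V$, independently of $S$. They are used only in the analysis. In round $j$, probe $r$ sees

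$$w_{r,j}=\begin{cases}(u_r,x_{u_r,i_r})&\text{if }i_r<j,\\ \bot&\text{if }i_r=j,\\ (v_{i_r},x_{i_r})&\text{if }i_r>j,\end{cases}$$

where $\ell(\cdot,\bot)=0$. Fix the sample, the history and $j$. Then the $w_{r,j}$ are independent draws from $\mu_j^-$, with the missing mass $1/s$ placed on $\bot$.

For $0\le m\le M$, define

$$\varphi_j^m(v)=\min_{x\in X}\frac1{2^m}\sum_{r\le2^m}\ell((v,x),w_{r,j}).$$

Also put $\varphi_j^{-1}=0$ and $\varphi_j^{M+1}=\varphi_j$. The increments $h_j^m=\varphi_j^m-\varphi_j^{m-1}$ then satisfy

$$\varphi_j=\sum_{m=0}^{M+1}h_j^m.\tag{1}$$

**Lemma 2.** *For every sample, history, $j\in[s]$, $v\in V$ and $0\le m\le M+1$,*

$$\mathbb E_P\big[h_j^m(v)^2\big]\le C_2\Lambda\,2^{-m}\varphi_j(v).$$

*Proof.* We use the relative deviation bound of Vapnik and Chervonenkis [3]. Suppose a family of events cuts out at most $\Pi$ subsets of any $2t$ outcomes. Let $\widehat{\Pr}$ denote frequency among $t$ independent draws. Then, for $c>0$, the probability that some event $A$ of the family has $\Pr(A)-\widehat{\Pr}(A)>c\sqrt{\Pr(A)}$ is at most $4\Pi e^{-c^2t/4}$.

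Write $\varphi=\varphi_j(v)$ and $\varphi^m=\varphi_j^m(v)$. We claim that

$$\mathbb E_P(\varphi^m-\varphi)^2\le C_1\Lambda\,2^{-m}\varphi\qquad(-1\le m\le M+1).\tag{2}$$

This is trivial for $m=M+1$, and follows from $\varphi^2\le\varphi$ for $m=-1$. Otherwise, let $t=2^m\le2s$. For $x\in X$, the event $\ell((v,x),w)=1$ has probability $f_j(v,x)$. Let $\hat f(x)$ be its frequency among the first $t$ probes, so that $\varphi^m=\min_x\hat f(x)$.

*Upper deviation.* Let $x^*$ minimise $f_j(v,\cdot)$. Then $(\varphi^m-\varphi)_+\le(\hat f(x^*)-\varphi)_+$. The second moment of the right side is at most the variance of $\hat f(x^*)$, which is at most $\varphi/t$.

*Lower deviation.* On any $2t$ outcomes, the event belonging to $x$ is determined by the trace of $x$ on their positions. So we may take $\Pi=(2t+1)^D$. Put $c^2=4\log(4t\Pi)/t=O(\Lambda/t)$. Except with probability at most $1/t$,

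$$\hat f(x)\ge f_j(v,x)-c\sqrt{f_j(v,x)}\qquad\text{for all }x\in X.$$

This implies $\varphi-\varphi^m\le c\sqrt\varphi$. Indeed, if $\varphi\le c^2$, it follows from $\varphi^m\ge0$. If $\varphi>c^2$, it follows because $y-c\sqrt y$ is increasing for $y\ge c^2$. In the exceptional case, $(\varphi-\varphi^m)_+^2\le\varphi$. Hence

$$\mathbb E_P(\varphi-\varphi^m)_+^2\le(c^2+1/t)\,\varphi.$$

This proves (2). The lemma follows with $C_2=6C_1$, since $h_j^m(v)^2\le2(\varphi^m-\varphi)^2+2(\varphi^{m-1}-\varphi)^2$. □

### B.2 Counting the Approximations

For $h:V\to\mathbb R$, $v\in V$ and $\lambda>0$, define

$$\Gamma_\lambda(h,v)=\lambda\big(\mathbb E_Vh-h(v)\big)-\frac{\lambda^2}2\big(\mathbb E_Vh^2+h(v)^2\big).$$

The next lemma is an elementary self-normalised inequality of the kind studied in [7].

**Lemma 3.** *We have $\Gamma_\lambda(h,v)\le1$ for every $v$. For uniform $v$, we also have $\mathbb E\,e^{\Gamma_\lambda(h,v)}\le1$.*

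*Proof.* The first claim follows by applying $y-y^2/2\le1/2$ to $y=\lambda h(u)$, averaged over $u$, and to $y=-\lambda h(v)$.

For the second, note that $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. For $y\ge0$, this follows from $y-y^2/2\le\log(1+y)$. For $y<0$, it follows from $e^y\le1+y+y^2/2$. Taking $y=-\lambda h(v)$ gives

$$\mathbb E\,e^{-\lambda h(v)-\lambda^2h(v)^2/2}\le1-\lambda\mathbb E_Vh+\tfrac{\lambda^2}2\mathbb E_Vh^2\le e^{-\lambda\mathbb E_Vh+\lambda^2\mathbb E_Vh^2/2}.\qquad\square$$

For $0\le m\le M+1$, set

$$\lambda_m=\frac{2\gamma\,2^m}{C_2\Lambda(M+2)},\qquad Z_m(S,P)=\max_{\text{histories}}\ \max_{k\in[s]}\ \sum_{j\le k}\Gamma_{\lambda_m}(h_j^m,v_j).$$

The maximum is over finitely many values.

**Lemma 4.** *For $0\le m\le M+1$, we have $\log\mathbb E_{S,P}\,e^{Z_m}\le C_3\,2^m\Lambda$.*

*Proof.* For $m=M+1$, the first part of Lemma 3 gives $Z_m\le s\le2^m$.

Let $m\le M$ and $t=2^m$, and put $J=\{i_1,\dots,i_t\}$. Condition on $P$ and on the sampled vertices $v_i$ with $i\in J$. This fixes the vertex of $w_{r,j}$ for all $r\le t$ and all $j$. The vertices $v_j$ with $j\notin J$ remain independent and uniform.

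The position of each $w_{r,j}\ne\bot$ is an entry of

$$y=(x_{i_1},x_{u_1,i_1},\dots,x_{i_t},x_{u_t,i_t})\in X^{2t},$$

and the conditioning determines which entry it is. Therefore, every loss $\ell((v,x),w_{r,j})$ with $r\le t$ depends on $x$ and the history only through the trace of $x$ on $y$. Minimising over $x$ amounts to minimising over $\mathrm{Tr}(y)$. Consequently, the entire sequence of functions $(h_1^m,\dots,h_s^m)$ is determined by $\mathrm{Tr}(y)$.

By Definition 1, this sequence belongs to a list of at most $(2t+1)^{2Dt}$ sequences. The list does not depend on the vertices $v_j$ with $j\notin J$.

Fix a sequence in the list and a value of $k$. By Lemma 3, the terms with $j\in J$ sum to at most $t$. The remaining terms are independent, and each has exponential moment at most $1$. Summing over the list and over $k$ gives

$$\mathbb E\,e^{Z_m}\le s\,(2t+1)^{2Dt}\,e^t.$$

Since $t\le2s$, the logarithm of the right side is $O(t\Lambda)$. □

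*Proof (of Lemma 1).* By Jensen's inequality, $\mathbb E_S\exp(\mathbb E_PZ_m)\le\mathbb E_{S,P}\,e^{Z_m}$. Apply Lemma 4, Markov's inequality and a union bound. With probability at least $1-\delta$ over $S$,

$$\mathbb E_PZ_m\le C_3\,2^m\Lambda+\log\frac{M+2}\delta\qquad\text{for all }0\le m\le M+1.\tag{3}$$

This event depends only on $S$. Fix a sample for which it holds, any history, and any $k$. For every $P$ and $m$, the definition of $Z_m$ gives

$$\sum_{j\le k}\big(\mathbb E_Vh_j^m-h_j^m(v_j)\big)\le\frac{\lambda_m}2\sum_{j\le k}\big(\mathbb E_V(h_j^m)^2+h_j^m(v_j)^2\big)+\frac{Z_m}{\lambda_m}.$$

Take expectations over $P$. By Lemma 2, the first term on the right has expectation at most

$$\frac{\lambda_m}2\cdot C_2\Lambda2^{-m}\cdot s(a_k+b_k)=\frac{\gamma s(a_k+b_k)}{M+2}.$$

Now sum over the $M+2$ values of $m$. By (1), the left sides add up to $s(b_k-a_k)$. Using (3), we obtain $b_k-a_k\le\gamma(a_k+b_k)+\xi$ with

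$$\xi=\frac{C_2\Lambda(M+2)}{2\gamma s}\left(C_3\Lambda(M+2)+2\log\frac{M+2}\delta\right).$$

This $\xi$ has the stated order. Rearranging gives $(1+\gamma)(b_k-a_k)\le2\gamma b_k+\xi$. The right side is nonnegative, so the lemma follows. □

### B.3 Proof of the Extension Theorem

*Proof (of Theorem 1).* Let $H_s=\sum_{j\le s}1/j$, and apply Lemma 1 with $\gamma=\eta/(8H_s)$. Fix a sample for which its conclusion holds, and any $\sigma$. The run of Algorithm 1 is a history in which $x_{v,j}$ minimises $f_j(v,\cdot)$.

Let $\mu_j$ be the distribution after round $j$, with $\mu_0$ the initial one. Write

$$Q(\mu)=\sum_{z,z'}\mu(z)\mu(z')\,\ell(z,z'),\qquad Q^*=\max_{0\le j\le s}Q(\mu_j).$$

Then $Q(\mu_0)=\mathsf{err}(S,\sigma)$.

*The change in one round.* We have $\mu_{j-1}=\mu_j^-+\frac1s\mathbf 1_{(v_j,x_j)}$ and $\mu_j=\mu_j^-+\frac1s\rho_j$. Hence

$$Q(\mu_{j-1})=Q(\mu_j^-)+\tfrac2sf_j(v_j,x_j)\ge Q(\mu_j^-)+\tfrac2s\varphi_j(v_j),$$

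$$Q(\mu_j)=Q(\mu_j^-)+\tfrac2s\mathbb E_V\varphi_j+\tfrac1{s^2}Q(\rho_j).$$

Since $Q(\rho_j)\le1$, summing over rounds and applying Lemma 1 gives, for every $k\in[s]$,

$$Q(\mu_k)\le Q(\mu_0)+2(b_k-a_k)+\tfrac1s\le Q(\mu_0)+4\gamma b_s+2\xi+\tfrac1s.\tag{4}$$

*Bounding $b_s$.* In round $j\ge2$, each vertex could reuse any of its earlier positions. Moreover, $\frac1s\sum_{i<j}\rho_i\le\mu_j^-\le\mu_j$ pointwise. Therefore,

$$\mathbb E_V\varphi_j\le\frac1{j-1}\sum_{i<j}\sum_z\rho_i(z)f_j(z)\le\frac{s}{j-1}\,Q(\mu_j^-)\le\frac{s}{j-1}\,Q^*.$$

Together with $\varphi_1\le1$, this gives $b_s\le\frac1s+H_sQ^*$. Substituting into (4) yields

$$Q^*\le Q(\mu_0)+\tfrac\eta2Q^*+2\xi+\tfrac2s.$$

For $\eta\le1$, we have $(1-\eta/2)^{-1}\le1+\eta\le2$. Hence

$$Q(\mu_s)\le Q^*\le(1+\eta)\,\mathsf{err}(S,\sigma)+4\xi+\tfrac4s.$$

As $1/\gamma=O(\log(s)/\eta)$, the last two terms sum to at most $R/(\eta s)$ when $C$ is large enough.

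*The final rounding.* Under $\mu_s$, every vertex has total mass $1/n$. The loss $\ell$ vanishes between two placements of the same vertex. So $Q$ is an affine function of the mass distribution of any single vertex, and no move in Step 3 increases it. At the end of that step, $Q(\mu)=\mathsf{err}(G,\mathcal I)$. □

## C Omitted proofs from Section 4

We begin with the easy direction: a sample is unlikely to be much harder to fit than the whole graph. We assume $C\ge3$.

**Lemma 5.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*

$$\mathsf{err}(S)\le(1+\eta)\,\mathsf{err}(G)+\frac R{\eta s}.$$

*Proof.* Restrict an optimal assignment of $G$ to the sample. Let $U\ge\mathsf{err}(S)$ be its average loss over the pairs $i\ne j$. Put $p=\mathsf{err}(G)$ and $q=\lfloor s/2\rfloor\ge s/3$.

Following Hoeffding [15], write $qU$ as the average, over all sets of $q$ disjoint index pairs, of the total loss on those pairs. Each such total is a sum of $q$ independent Bernoulli variables of mean $p$. By convexity,

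$$\mathbb E\,e^{\eta qU}\le e^{qp(e^\eta-1)}\le e^{qp\eta(1+\eta)}.$$

Markov's inequality gives $U\le(1+\eta)p+\log(1/\delta)/(\eta q)$ with probability at least $1-\delta$. □

*Proof (of Theorem 2).* Let $p=\mathsf{err}(G)$, and fix $\eta\in(0,1]$. Theorem 1, applied to an optimal $\sigma$, gives $p\le(1+\eta)\,\mathsf{err}(S)+R/(\eta s)$. This implies $\mathsf{err}(S)\ge(1-\eta)p-R/(\eta s)$. Together with Lemma 5, with probability at least $1-2\delta$,

$$|\mathsf{err}(S)-p|\le\eta p+\frac R{\eta s}.$$

Choose $\eta=\sqrt{R/(sp)}$ if $p>R/s$, and $\eta=1$ otherwise. □

*Proof (of Proposition 2).* For rational $\beta\in[0,1/4]$, define $G_\beta$ on three classes $A_1,A_2,A_3$ of size $N=(1-\beta)n/3$ and a class $A_4$ of size $\beta n\le N$. Edges between $A_1$ and $A_3$, and between $A_2$ and $A_4$, are negative. All other pairs are positive edges.

Choosing one vertex from each class gives an induced four-cycle of positive edges, which intervals cannot represent. There are $\beta nN^3$ such choices, and each edge lies in at most $N^2$ of them. So $\mathsf{dis}(G_\beta)\ge\beta nN$. Assigning $[0,1]$ to $A_1$, $[2,3]$ to $A_3$, and $[0,3]$ to $A_2\cup A_4$ attains this bound. Hence

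$$\mathsf{err}(G_\beta)=\tfrac23\beta(1-\beta).$$

Let $\theta=\sqrt{\alpha/s}+1/s$, and choose a rational $\Delta\in[\theta/200,\theta/100]$. Put $G=G_\alpha$ and $G'=G_{\alpha+\Delta}$, with $n\ge100s^2$ chosen so that all class sizes are integers. We have $\alpha+\Delta\le1/4$ and $\mathsf{err}(G)\le\alpha$. Therefore,

$$\mathsf{err}(G')-\mathsf{err}(G)=\tfrac23\Delta(1-2\alpha-\Delta)\ge\frac\Delta3\ge\frac\theta{600},$$

which gives the claimed gap.

Everything the algorithm reads is determined by the classes of the vertices it chooses. Under random relabelling, these classes form a sample without replacement, however the vertices are chosen. This sample is within total variation distance $s^2/n\le0.01$ of $s$ independent draws.

The relative entropy between the two independent samples is at most

$$\frac{s\Delta^2}{(\alpha+\Delta)(1-\alpha-\Delta)}\le\frac43\cdot\frac{2\cdot10^{-4}\,(\alpha+1/s)}{\alpha+1/(200s)}<0.06.$$

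By Pinsker's inequality, the two views of the algorithm are at total variation distance less than $0.18+0.02<1/3$. Success with probability $2/3$ in both cases would require distance at least $1/3$. □

*Proof (of Corollary 2).* Use Theorem 1 and Lemma 5 with $D=6$, $\delta=1/6$, and $\eta/3$ in place of $\eta$. With probability at least $2/3$, extending an optimal solution of the sample gives

$$\mathsf{err}(G,\mathcal I)\le(1+\eta)\,\mathsf{err}(G)+\frac{7R}{\eta s}.$$

The last term is at most $2\varepsilon$ for some $s=O\big((\eta\varepsilon)^{-1}\log^5(2/(\eta\varepsilon))\big)$. Multiplying by $n^2/2$ gives the claimed number of violated edges. It remains to bound the running time.

*Solving the sample.* We may assume that all endpoints are distinct, since slightly widening closed intervals preserves their intersections. Sweep the endpoints from left to right, and record for each of the $s$ intervals whether it is unopened, open or closed. Opening an interval costs the number of its negative edges to open intervals plus the number of its positive edges to closed intervals. Closing an interval costs nothing. Each violated edge is counted exactly once, when the later of its two intervals opens. An optimal solution is therefore a shortest path in an acyclic graph on $3^s$ states.

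*Running Algorithm 1.* At any time, $\mu$ is supported on $O(sn)$ placed vertices. The loss of a new interval depends only on where its endpoints fall among theirs, so $O(s^2n^2)$ candidates suffice for each minimisation. Only the order of the endpoints needs to be stored. Algorithm 1 thus runs in time $(sn)^{O(1)}$.

The total time is $3^ss^{O(1)}+(sn)^{O(1)}\le2^{O(s)}+n^{O(1)}$. □
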